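# PREDICTING PARTIALLY ORDERED OUTCOMES: MINIMUM CUTS AND THE LIMITS OF TRACTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of fitting, at minimum separable cost, a monotone function from a finite partial order of attribute vectors to a finite partial order $V$ of outcomes. One minimum cut computation solves this problem for every $V$, provided that no cost function makes both lower elements of a suborder $\mathbf 2+\mathbf 2$ strictly cheaper, or both strictly dearer, than both upper elements. For interval orders this proviso is empty. For every fixed $V$ that is not an interval order, the problem is NP-hard, even with three numerical attributes and the misclassification penalty. Hence the theorem of Boros, Hammer, and Hooker on aligned orders is false unless P = NP. Finally, for every fixed $V$ and fixed penalty matrix, the problem is polynomial if a certain finite system of linear inequalities is solvable, and NP-hard otherwise.

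**Key words.** monotone regression, interval order, maximal antichain, minimum cut, complexity dichotomy

**AMS subject classifications.** 62J02, 06A07, 90C27, 68Q25

## 1. Introduction.

Boros, Hammer, and Hooker [2] studied the prediction of a partially ordered outcome from conflicting observations. The prediction must be monotone, in that larger attributes never lead to a strictly smaller outcome, and it should incur the least total penalty on the data. In this paper we determine for which outcome orders, and for which penalties, such a prediction can be found efficiently.

Suppose, for instance, that test results are used to choose among four diagnoses: a mild and a severe form of each of two diseases. The two forms of one disease are comparable, while forms of different diseases are not. This order is denoted by $\mathbf 2+\mathbf 2$. The orders that do not contain it are exactly the interval orders [6].

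The main theorem of [2] asserts that the problem is polynomial for arbitrary costs whenever the outcomes form an *aligned* order, a class properly containing the interval orders. We show that this assertion fails unless P = NP. The exact boundary for arbitrary costs is the class of interval orders, and even for these a different algorithm is needed.

The boundary can be crossed by looking at the costs as well as the order. Our algorithm accepts every outcome order and asks only for two inequalities between the costs on each copy of $\mathbf 2+\mathbf 2$. It covers, for example, convex penalties in one coordinate of a two-dimensional outcome. We also classify all pairs consisting of a fixed outcome order and a fixed penalty matrix.

Section 2 states the problem and the results and reviews earlier work. In §3 we replace outcomes by maximal antichains of outcomes. In §4 we study the level sets of the admissible cost functions, and in §5 we obtain the minimum cut algorithm. The hardness result is proved in §6, and the classification of penalty matrices in §7.

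## 2. Problem statement and main results.

Let $(X,\prec)$ and $(V,\prec)$ be finite partial orders, with $n=|X|$ and $m=|V|$. We assume that $X$ is given as the transitive closure of an acyclic digraph with $q$ arcs, and $V$ by its relation matrix. A function $f:X\to V$ is *monotone* if $f(x)\not\succ f(y)$ whenever $x\prec y$. Given cost functions $h_x:V\to\mathbb Z$, we consider the problem

$$\min\Big\{\sum_{x\in X}h_x(f(x))\ \Big|\ f:X\to V\text{ is monotone}\Big\}.\tag{SOP}$$

The *monotone approximation problem* is the case

$$h_x(\beta)=\sum_{\alpha\in V}c_{\beta,\alpha}\,\mu(x,\alpha).\tag{2.1}$$

Here $\mu(x,\alpha)\ge0$ counts the observations of $\alpha$ at $x$, and the integer $c_{\beta,\alpha}$ is the penalty for predicting $\beta$ when $\alpha$ is observed. The *misclassification penalty* is 0 for $\beta=\alpha$ and 1 otherwise.

In [2], the bound $O(n^3m^3)$ is claimed for (SOP) when $V$ is aligned. This means that $V$ has a linear extension $\nu_0,\nu_1,\dots$ with two properties: $\nu_i\prec\nu_j$ implies $\nu_k\prec\nu_{k+1}$ for some $i\le k<j$, and $\nu_k\prec\nu_{k+1}$ implies $\nu_j\prec\nu_{k+1}$ for all $j\le k$. The proof is a reduction to the maximal closure problem of Picard [14].

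That reduction is correct for layered orders, but not for all interval orders. Let $V=\{\nu_0,\nu_1,\nu_2\}$ have the single relation $\nu_0\prec\nu_1$, and let $X=\{x\prec y\}$. The function $f(x)=\nu_2$, $f(y)=\nu_0$ is monotone. In the graph of [2, §5] it corresponds to the set $\{x_1,x_2\}$, which is not closed because of the arc $(x_1,y_1)$. If $h_x$ and $h_y$ vanish at these two values and equal 1 elsewhere, the reduction returns 1, whereas the optimum is 0.

Problem (SOP) is also a minimum cost homomorphism problem, whose target is the reflexive digraph on $V$ with arcs $\{(\alpha,\beta)\mid\alpha\not\succ\beta\}$. For reflexive targets, that problem is polynomial if the target has a Min-Max ordering [9] and NP-hard otherwise [8]. This yields an algorithm when $V$ is a semiorder, that is, an interval order with intervals of equal length. It yields no more, because a Min-Max ordering forces the incomparability graph of $V$ to be a proper interval graph. The hardness result of [8] allows arbitrary input digraphs, so it does not apply to (SOP), where the input is transitive.

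Transitivity has been exploited in monotone relabeling with linearly ordered labels, where the observations to be kept form an antichain in an order of violations [5], [16], [19]. We know of no earlier classification for partially ordered outcomes.

By a $\mathbf 2+\mathbf 2$ in $V$ we mean elements $\alpha\prec\beta$ and $\gamma\prec\delta$ with $\alpha\not\prec\delta$ and $\gamma\not\prec\beta$. By transitivity, these four elements are distinct and satisfy no further relations. We call $h:V\to\mathbb Z$ *unsplit* if every such $\mathbf 2+\mathbf 2$ satisfies

$$
\begin{aligned}
\min\{h(\beta),h(\delta)\}&\le\max\{h(\alpha),h(\gamma)\},\\
\min\{h(\alpha),h(\gamma)\}&\le\max\{h(\beta),h(\delta)\}.
\end{aligned}\tag{2.2}
$$

Our main results are the following.

1. If all $h_x$ are unsplit, then (SOP) reduces to one minimum cut problem with $O(qm+nm^2)$ arcs. The order $V$ is arbitrary and is part of the input (Theorem 1). For interval orders and arbitrary costs we also obtain the bound $O(n^3m^2)$ (Corollary 2).
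2. For fixed $V$ and $d$, problem (SOP) on subsets of $\mathbb Z^d$, ordered coordinatewise, is polynomial if $V$ is an interval order or $d\le2$. It is NP-hard in all other cases (Theorem 2 and Corollary 3).
3. For fixed $V$ and $c$, the monotone approximation problem is polynomial if the pair $(V,c)$ is *balanced*, and NP-hard otherwise (Theorem 3). Being balanced is a decidable condition, defined in §7. This result uses the general theory of valued constraint satisfaction [10], [11], [12].

As a running example we use $V_0=\{1,2,3,4\}$ with $1\prec2$ and $3\prec4$. The cost function with values $(0,1,1,0)$ is unsplit, and the one with values $(0,1,0,1)$ is not.

## 3. Maximal antichains.

For $W\subseteq V$, let $D(W)$ be the set of elements strictly below some element of $W$, and let $\langle W\rangle$ be the set of minimal elements of $V\setminus D(W)$. Let $\mathcal L$ be the family of inclusionwise maximal antichains of $V$. For $A,B\in\mathcal L$, put

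$$\hat A=A\cup D(A),\qquad A\le B\iff D(A)\subseteq D(B).$$

This is the well-known lattice of maximal antichains [1]. For $V_0$ it has least element $\{1,3\}$, greatest element $\{2,4\}$, and the incomparable elements $\{2,3\}$ and $\{1,4\}$ between them. We need only the following facts.

LEMMA 1. (a) *For every $W\subseteq V$, the set $\langle W\rangle$ belongs to $\mathcal L$, contains the maximal elements of $W$, and satisfies $D(\langle W\rangle)=D(W)$. In particular, $W\subseteq W'$ implies $\langle W\rangle\le\langle W'\rangle$.*

(b) *For $A\in\mathcal L$ we have $\langle A\rangle=\langle\hat A\rangle=A$. The relation $\le$ is a partial order, and $A\le B$ implies $\hat A\subseteq\hat B$.*

*Proof.* A maximal element of $W$ lies outside $D(W)$, and everything below it lies inside. It therefore belongs to $\langle W\rangle$, and $D(W)\subseteq D(\langle W\rangle)$ follows. The reverse inclusion holds by the minimality of the elements of $\langle W\rangle$. Every element of $D(W)$ is below an element of the antichain $\langle W\rangle$, and every other element is above or equal to one. Hence this antichain is maximal, which proves (a).

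By (a), $A\subseteq\langle A\rangle$, and equality holds because $A$ is maximal. Thus $D(A)$ determines $A$, so $\le$ is antisymmetric. Since $D(\hat A)=D(A)$, we also have $\langle\hat A\rangle=A$. Finally, let $A\le B$ and $\alpha\in A$. Everything below $\alpha$ lies in $D(B)$, so either $\alpha\in D(B)$ or $\alpha\in\langle B\rangle=B$. □

A map $F:X\to\mathcal L$ is *order-preserving* if $x\prec y$ implies $F(x)\le F(y)$.

LEMMA 2. (a) *If $F:X\to\mathcal L$ is order-preserving and $f(x)\in F(x)$ for all $x$, then $f$ is monotone.*

(b) *If $Y\subseteq X$ and $f:Y\to V$ is monotone, then there is an order-preserving $F:X\to\mathcal L$ with $f(y)\in F(y)$ for all $y\in Y$. In particular, $f$ extends to a monotone function on $X$.*

*Proof.* If $x\prec y$ and $f(y)\prec f(x)$, then $f(y)\in D(F(x))\subseteq D(F(y))$. This is impossible, since $f(y)$ belongs to the antichain $F(y)$. This proves (a).

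For (b), let $W_x=\{f(y)\mid y\in Y,\ y\preceq x\}$ and $F(x)=\langle W_x\rangle$. Because $X$ is transitive, $x\prec x'$ implies $W_x\subseteq W_{x'}$, so $F$ is order-preserving. For $y\in Y$, monotonicity says that $f(y)$ is maximal in $W_y$, and hence $f(y)\in F(y)$. □

Put $\varphi_x(A)=\min_{\alpha\in A}h_x(\alpha)$. By Lemma 2, the optimum of (SOP) equals

$$\min\Big\{\sum_{x\in X}\varphi_x(F(x))\ \Big|\ F:X\to\mathcal L\text{ is order-preserving}\Big\}.\tag{3.1}$$

An optimal $f$ is obtained from an optimal $F$ by choosing a cheapest element of each $F(x)$.

## 4. Unsplit cost functions.

The family $\mathcal L$ can be exponentially large, so we need a compact expression for $\varphi_x$. In this section, let $h$ be unsplit and let $S=\{\alpha\mid h(\alpha)\le v\}$ be a nonempty level set. For $\sigma\in S$, define

$$D_S(\sigma)=\{\alpha\in V\setminus S\mid\alpha\prec\sigma\},\qquad U_S(\sigma)=\{\alpha\in V\setminus S\mid\alpha\succ\sigma\}.$$

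LEMMA 3. *The sets $D_S(\sigma)$, $\sigma\in S$, are linearly ordered by inclusion, and so are the sets $U_S(\sigma)$, $\sigma\in S$.*

*Proof.* Suppose that $\beta,\delta\in S$, that $\alpha\in D_S(\beta)\setminus D_S(\delta)$, and that $\gamma\in D_S(\delta)\setminus D_S(\beta)$. Then $\alpha\prec\beta$, $\gamma\prec\delta$ is a $\mathbf 2+\mathbf 2$ with $h(\beta),h(\delta)\le v<h(\alpha),h(\gamma)$. This contradicts the second inequality of (2.2). The statement about $U_S$ follows symmetrically from the first inequality. □

Sort $S=\{\sigma_1,\dots,\sigma_k\}$ by $|D_S(\sigma)|$, breaking ties by a fixed linear extension of $V$. Since $\sigma\prec\sigma'$ implies $D_S(\sigma)\subseteq D_S(\sigma')$, we obtain

$$D_S(\sigma_1)\subseteq\dots\subseteq D_S(\sigma_k),\qquad\text{and}\qquad\sigma_i\prec\sigma_j\ \Rightarrow\ i<j.\tag{4.1}$$

For $1\le i\le k$, let $G_i=U_S(\sigma_1)\cap\dots\cap U_S(\sigma_i)$. By Lemma 3, $G_i=U_S(\sigma_j)$ for some $j\le i$.

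We call an index $i\in\{0,\dots,k\}$ a *gap* of a set $W\subseteq V$ if both of the following conditions hold:

(G1) $i=0$ or $G_i\cap W\ne\emptyset$;

(G2) $i=k$ or $\sigma_{i+1}\notin W$.

Let $N_S(W)$ be the number of gaps of $W$. In the running example with $S=\{1,4\}$, the index 0 is a gap if $1\notin W$. The index 1 is a gap if $2\in W$ and $4\notin W$, and the index 2 is never a gap.

LEMMA 4. (a) *If $W\subseteq V$ and $\langle W\rangle\cap S=\emptyset$, then $N_S(W)\ge1$.*

(b) *For $A\in\mathcal L$, the number $N_S(\hat A)$ equals 1 if $A\cap S=\emptyset$, and 0 otherwise.*

*Proof.* For (a), let $i\ge0$ be the largest index such that $\sigma_1,\dots,\sigma_i\in D(W)$. If $i<k$, then $\sigma_{i+1}$ lies in neither $D(W)$ nor $\langle W\rangle$. These two sets cover $W$ by Lemma 1, so (G2) holds.

If $i>0$, choose $j\le i$ with $G_i=U_S(\sigma_j)$, and let $\gamma$ be a maximal element of $W$ above $\sigma_j$. Then $\gamma\in\langle W\rangle$, so $\gamma\notin S$. Hence $\gamma\in G_i\cap W$, and (G1) holds.

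For (b), let $i$ be a gap of $\hat A$. By (G1), the elements $\sigma_1,\dots,\sigma_i$ lie in $D(A)$, and hence outside $A$. If $i<k$, then $\sigma_{i+1}\notin\hat A$. Since $A$ is a maximal antichain, some $\delta\in A$ satisfies $\delta\prec\sigma_{i+1}$. If $\delta$ were in $S$, it would be one of $\sigma_1,\dots,\sigma_i$ by (4.1), which we have just excluded. Therefore

$$\delta\in D_S(\sigma_{i+1})\subseteq D_S(\sigma_j)\qquad\text{for all }j>i.$$

Each of these $\sigma_j$ is strictly above an element of $A$, and so lies outside $\hat A$.

We conclude that $A\cap S=\emptyset$ and $i=|S\cap D(A)|$. Thus $\hat A$ has at most one gap, and it has none if $A$ meets $S$. If $A$ misses $S$, it has a gap by (a), because $\langle\hat A\rangle=A$. □

## 5. Monotone approximation via minimum cuts.

Gaps can be counted by the capacity of a cut. The auxiliary nodes used for this purpose are a standard device, which goes back to the selection problem [17].

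THEOREM 1. *Let $V$ be any finite partial order, and let all the functions $h_x$ be unsplit. Then* (SOP) *reduces in $O(qm+nm^2\log m)$ time to one minimum cut problem in a network with $O(nm^2)$ nodes and $O(qm+nm^2)$ arcs. It is therefore solvable in strongly polynomial time, and in $(qm+nm^2)^{1+o(1)}$ time if the costs are polynomially bounded.*

*Proof.* Subtracting constants, we may assume that $\min h_x=0$ for every $x$. Let $0=v_1<\dots<v_r$ be the values of $h_x$. For $t<r$, give the level set $S=\{\alpha\mid h_x(\alpha)\le v_t\}$ the weight $\Delta_{x,S}=v_{t+1}-v_t$. Then $\varphi_x(A)$ is the total weight of those level sets of $h_x$ that miss $A$.

Define $\Psi_x(W)=\sum_S\Delta_{x,S}N_S(W)$, the sum running over these $r-1$ level sets. Lemma 4 gives

$$\Psi_x(W)\ge\varphi_x(\langle W\rangle)\quad(W\subseteq V),\qquad\Psi_x(\hat A)=\varphi_x(A)\quad(A\in\mathcal L).\tag{5.1}$$

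Consider the problem

$$\min\Big\{\sum_{x\in X}\Psi_x(W_x)\ \Big|\ W_x\subseteq W_y\subseteq V\text{ whenever }x\prec y\Big\},\tag{5.2}$$

in which each $W_x$ is a subset of $V$. By Lemma 1 and (5.1), a feasible $F$ in (3.1) gives the feasible family $W_x=\widehat{F(x)}$ of the same value. Conversely, a feasible family in (5.2) gives the order-preserving map $F(x)=\langle W_x\rangle$ of no larger value. It therefore suffices to solve (5.2).

The network has a source, a sink, and a node $(x,\gamma)$ for every $x\in X$ and $\gamma\in V$. For every arc $(x,y)$ of the digraph generating $X$ and every $\gamma$, it has an arc of infinite capacity from $(x,\gamma)$ to $(y,\gamma)$.

For every $x$ and each of its level sets $S=\{\sigma_1,\dots,\sigma_k\}$, we add new nodes $z_1,\dots,z_k$ and write $z_0$ for the source. We then add the following arcs:

- an infinite arc from $z_{i+1}$ to $z_i$, for $1\le i<k$;
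- for each $\gamma\in G_1$, an infinite arc from $(x,\gamma)$ to $z_i$, where $i$ is the largest index with $\gamma\in G_i$;
- an arc of capacity $\Delta_{x,S}$ from $z_i$ to $(x,\sigma_{i+1})$, for $0\le i<k$;
- an arc of capacity $\Delta_{x,S}$ from $z_k$ to the sink.

Given a finite cut, let $W_x$ be the set of $\gamma$ for which $(x,\gamma)$ is on the source side. These sets are feasible in (5.2). Now fix any feasible family. The infinite arcs force $z_i$, for $i\ge1$, to the source side whenever $G_i\cap W_x\neq\emptyset$. Placing exactly these nodes there cuts no infinite arc. It is also the cheapest placement, because no finite arc enters a node $z_i$.

With this placement, the finite arc leaving $z_i$ is cut exactly when $i$ is a gap of $W_x$. The capacity of the cut is then $\sum_x\Psi_x(W_x)$, so a minimum cut solves (5.2).

Each of the fewer than $nm$ level sets contributes $O(m)$ nodes and arcs. To build the network, process the level sets of each $h_x$ in increasing order. The numbers $|D_S(\sigma)|$ and $|U_S(\sigma)|$ are updated in $O(m)$ time for each element entering $S$. The set $G_i$ is the smallest of $U_S(\sigma_1),\dots,U_S(\sigma_i)$, so membership in it can be tested in constant time. Each level set then needs one sorting and one binary search per outcome. Computing all the sets $\langle W_x\rangle$ from the cut takes $O(nm^2)$ time.

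The final claims follow from the maximum flow algorithms of [13] and [3], respectively. □

COROLLARY 1. *The conclusions of Theorem 1 hold in each of the following cases.*

(a) *$V$ is an interval order, and the costs are arbitrary.*

(b) *$V$ is arbitrary, and for each $x$ the outcomes at which $h_x$ is below its maximum form a chain.*

(c) *$V$ is the intersection of a linear order $<$ and an interval order, and each $h_x$ is quasiconvex along $<$. That is, $h_x(\beta)\le\max\{h_x(\alpha),h_x(\gamma)\}$ whenever $\alpha<\beta<\gamma$.*

*Proof.* In case (a) there is no $\mathbf 2+\mathbf 2$. In case (b), a violation of (2.2) would give two incomparable outcomes at which $h_x$ is below its maximum.

In case (c), let $\alpha\prec\beta$, $\gamma\prec\delta$ be a $\mathbf 2+\mathbf 2$. In the interval order, either $\gamma$ precedes $\beta$ or $\alpha$ precedes $\delta$. By symmetry, assume the former. Since $\gamma\not\prec\beta$, we must have $\beta<\gamma$, and so $\alpha<\beta<\gamma<\delta$. (This is the $\mathbf 2+\mathbf 2$ rule of Takaoka [20].) Quasiconvexity at $\beta$ and at $\gamma$ gives the two inequalities of (2.2). □

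Case (b) includes the misclassification penalty whenever the outcomes observed at any one point are pairwise comparable. Case (c) includes every set of outcomes in the plane, ordered coordinatewise, with distinct first coordinates and a penalty that is convex in the predicted first coordinate. For example, the penalty $c_{\beta,\alpha}=(\beta-\alpha)^2$ is tractable on $V_0$.

For interval orders there is a smaller network.

COROLLARY 2. *If $V$ is an interval order, then* (SOP) *with arbitrary costs can be solved with $O(n(n+q)m^2)$, and hence $O(n^3m^2)$, arithmetic operations.*

*Proof.* Since $V$ has no $\mathbf 2+\mathbf 2$, the sets $D(\{\gamma\})$ are nested. Hence every $A\in\mathcal L$ equals $\langle\{\gamma\}\rangle$ for some $\gamma$, and $\mathcal L$ is a chain $A_0<\dots<A_l$ with $l<m$. The chain and all values $\varphi_x(A_i)$ are found in $O(nm^2)$ time.

We apply the construction of [2, §5] to this chain instead of to $V$. Take nodes $(x,i)$ for $1\le i\le l$, with weights $\varphi_x(A_{i-1})-\varphi_x(A_i)$. Take arcs from $(x,i)$ to $(x,i-1)$ for $i>1$, and from $(x,i)$ to $(y,i)$ for each generating arc $(x,y)$ of $X$. The closed sets are exactly the sets $\{(x,i)\mid A_i\le F(x)\}$ with $F$ order-preserving. The weight of such a set is $\sum_x(\varphi_x(A_0)-\varphi_x(F(x)))$.

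Thus (3.1) is a maximal closure problem, and so a minimum cut problem [14], with $O(nm)$ nodes and $O((n+q)m)$ arcs. It can be solved in time proportional to the product of these two numbers [13]. □

## 6. Orders that are not interval orders.

We now show that the restriction on the costs cannot be dropped for any other outcome order.

THEOREM 2. *Let $V$ be a fixed finite partial order that is not an interval order. Then monotone approximation with the misclassification penalty is NP-hard. This remains true when $X\subseteq\mathbb Z^3$, no chain of $X$ has more than three elements, and each point carries at most two observations.*

*Proof.* Fix a $\mathbf 2+\mathbf 2$ in $V$, say $\alpha\prec\beta$, $\gamma\prec\delta$. We reduce from the vertex cover problem in planar graphs, which is NP-hard [7]. Let $G=(N,E)$ be a planar graph, and orient its edges arbitrarily.

The set $X$ consists of $N$ and of four points $e,p_e,p'_e,r_e$ for each edge $e=(u,w)$. Its order is generated by

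$$u\prec p_e,\qquad e\prec p_e\prec p'_e,\qquad e\prec r_e,\qquad w\prec r_e.$$

The only further relations are $u\prec p'_e$ and $e\prec p'_e$. The observations, each made once, are given in Table 1.

TABLE 1. *Observations used in the reduction.*

| point | $u\in N$ | $e$ | $p_e$ | $p'_e$ | $r_e$ |
|---|---|---|---|---|---|
| observed outcomes | $\beta$ | $\delta$ | $\alpha,\ \delta$ | $\gamma$ | $\alpha,\ \gamma$ |

Let us first embed $X$ in $\mathbb Z^3$. If each pair $p_e,p'_e$ is identified, $X$ becomes the vertex-edge incidence order of the planar graph obtained by subdividing every edge of $G$ once. By Schnyder's theorem [18], this order is the intersection of three linear orders, which can be computed in polynomial time. In each of them, replace every identified element by $p_e$ followed immediately by $p'_e$. The positions in the three resulting linear orders give the embedding.

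Say that two distinct observations $(x,\sigma)$ and $(y,\tau)$ *conflict* if $x=y$, or if $x\prec y$ and $\sigma\succ\tau$, or vice versa. By Lemma 2(b), a set of observations is predicted correctly by some monotone function on $X$ if and only if it contains no conflict. The least number of errors is therefore the vertex cover number of the graph of conflicts.

A conflict between different points requires $\beta$ at the lower point and $\alpha$ at the upper one, or $\delta$ at the lower point and $\gamma$ at the upper one. Inspecting the relations above, we find that the conflicts are exactly the consecutive pairs of the paths

$$(u,\beta),\ (p_e,\alpha),\ (p_e,\delta),\ (p'_e,\gamma),\ (e,\delta),\ (r_e,\gamma),\ (r_e,\alpha),\ (w,\beta),$$

one path for each edge $e=(u,w)$. Thus the graph of conflicts is $G$ with six new vertices inserted in every edge.

Inserting two vertices in an edge raises the vertex cover number by exactly one [15]. Hence the least number of errors is the vertex cover number of $G$ plus $3|E|$. □

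The order with relations $\nu_0\prec\nu_2$, $\nu_0\prec\nu_4$, $\nu_1\prec\nu_2$, $\nu_1\prec\nu_3$ is given in [2, §4] as an example of an aligned order. It contains the $\mathbf 2+\mathbf 2$ formed by $\nu_0\prec\nu_4$ and $\nu_1\prec\nu_3$. The main theorem of [2] would therefore imply P = NP.

For $V=V_0$, the only points of the reduction whose costs violate (2.2) are the points $r_e$, and they all have the same cost function. Admitting this one additional function thus makes the problem of Theorem 1 NP-hard.

The bound of two observations per point is best possible by Corollary 1(b), unless P = NP. The same holds for the number of attributes, by a routine sweep of the kind used for permutation graphs [4].

COROLLARY 3. *Fix $V$ and $d\ge1$. Problem* (SOP) *on subsets of $\mathbb Z^d$ is polynomial if $V$ is an interval order or $d\le2$, and NP-hard otherwise.*

*Proof.* By Corollary 2 and Theorem 2, only the case $d\le2$ remains, and we may take $d=2$. Scan the points in lexicographic order. An earlier point $y$ is never above the current point $x$, and it is below $x$ exactly when $y_2\le x_2$.

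For each outcome $\alpha$, record the least second coordinate $s_\alpha$ of a scanned point that has been assigned $\alpha$, or $\infty$ if there is none. The point $x$ may be assigned $\beta$ if and only if $s_\alpha>x_2$ for all $\alpha\succ\beta$. There are at most $(n+1)^m$ records, so dynamic programming over them takes polynomial time. □

## 7. Fixed penalty matrices.

On $V_0$, the quadratic penalty is tractable and the misclassification penalty is NP-hard. We now decide the complexity for every pair $(V,c)$. Throughout this section the pair is fixed, so $|\mathcal L|$ is a constant.

For $\mu\in\mathbb R_+^V$ and $A\in\mathcal L$, let

$$h_\mu(\beta)=\sum_{\alpha\in V}c_{\beta,\alpha}\mu_\alpha,\qquad\varphi_\mu(A)=\min_{\beta\in A}h_\mu(\beta).$$

We call $(V,c)$ *balanced* if there is a probability distribution on the maps $g:\mathcal L\times\mathcal L\to\mathcal L$ that are commutative and order-preserving in each argument, such that

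$$\mathbb E\,\varphi_\mu(g(A,B))\le\tfrac12\big(\varphi_\mu(A)+\varphi_\mu(B)\big)\qquad\text{for all }A,B\in\mathcal L,\ \mu\in\mathbb R_+^V.\tag{7.1}$$

LEMMA 5. *One can compute a finite set $R\subseteq\mathbb Z_+^V$ such that every $\varphi_\mu$ is a nonnegative combination of the functions $\varphi_\rho$, $\rho\in R$. Consequently, being balanced is equivalent to the solvability of a finite system of linear inequalities.*

*Proof.* For each linear ordering of $V$, the vectors $\mu\ge0$ for which $h_\mu$ is nondecreasing along this ordering form a rational polyhedral cone. These cones cover $\mathbb R_+^V$. On each cone, $\varphi_\mu(A)$ is the value of $h_\mu$ at the first element of $A$, and so is linear in $\mu$. Let $R$ consist of 0 and a finite set of integer generators for each cone. It then suffices to impose (7.1) for $\mu\in R$. □

We recall three results on valued constraint satisfaction. A *language* $\Gamma$ is a finite set of functions, with arguments in a finite domain and values in $\mathbb Q\cup\{\infty\}$. An *instance* asks for the minimum of a sum of such functions, each applied to some of the variables.

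The *basic linear relaxation* chooses a probability distribution for each variable, and for each term a distribution on its tuples of finite value with the matching marginals. It minimizes the sum of the expected values of the terms.

A *fractional polymorphism* of arity $k$ is a probability distribution on $k$-ary operations $g$ of the domain such that

$$\mathbb E\,\psi(g(u^1,\dots,u^k))\le\frac1k\sum_{i=1}^k\psi(u^i)$$

for all $\psi\in\Gamma$ and all tuples $u^1,\dots,u^k$ of finite value, with $g$ applied coordinatewise. It is *cyclic* if the operations in its support are invariant under cyclic shifts of their arguments. It is *symmetric* if they are invariant under all permutations.

(F1) (Kolmogorov, Krokhin, and Rolínek [10].) Suppose that $\Gamma$ has a cyclic fractional polymorphism of arity at least 2. Restrict each variable of an instance to the values it takes in solutions of finite cost. Then the value of the basic linear relaxation equals the optimum.

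(F2) (Kolmogorov, Thapper, and Živný [11, Theorem 1].) If the basic linear relaxation gives the optimum of every instance, then $\Gamma$ has symmetric fractional polymorphisms of all arities at least 2.

(F3) (Kozik and Ochremiak [12], applied to a core of $\Gamma$.) Either minimizing the instances of $\Gamma$ is NP-hard, or there is a nonempty subset $K$ of the domain with the following two properties. Restricting all variables to $K$ changes the optimum of no instance, and the restriction of $\Gamma$ to $K$ has a cyclic fractional polymorphism of arity at least 2.

Let $\Gamma_c$ be the language on $\mathcal L$ consisting of the functions $\varphi_\rho$, $\rho\in R$, and the *order constraint*. The latter is the function of $(A,B)$ that equals 0 if $A\le B$ and $\infty$ otherwise.

An instance of $\Gamma_c$ may place several terms on one variable, whereas a point of $X$ has only one cost function. These terms cannot simply be merged, since $\varphi_\rho+\varphi_{\rho'}$ need not equal $\varphi_{\rho+\rho'}$. The next lemma overcomes this difficulty.

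LEMMA 6. *Computing the optimum of an instance of $\Gamma_c$ reduces in polynomial time to the monotone approximation problem for $(V,c)$.*

*Proof.* Adding a constant to all entries of $c$ shifts each $\varphi_\mu$ by a constant, so we may assume $c\ge0$. Given an instance, contract the strong components of its digraph of order constraints and take the transitive closure. We obtain a partial order $Y$, in which each $y$ carries a list $\rho_{y,1},\dots,\rho_{y,k_y}$ of vectors from $R$. We give $y$ the single vector 0 if its list is empty.

The optimum $z$ of the instance is the minimum of $\sum_y\sum_j\varphi_{\rho_{y,j}}(F(y))$ over the order-preserving maps $F:Y\to\mathcal L$. It is a nonnegative integer. Let $M$ be one more than the sum of the maxima of all the unary terms, let $\ell=|\mathcal L|$, and let $T=\ell M+1$.

Replace each $y$ by a chain $C_y$ consisting of $T$ consecutive blocks. Each block has $k_y$ points, whose vectors of observation counts are $\rho_{y,1},\dots,\rho_{y,k_y}$. Put all of $C_y$ below all of $C_{y'}$ when $y\prec y'$. This is an instance of monotone approximation of polynomial size. Let $z'$ be its optimum, which is given by (3.1). Maps that are constant on each chain show that $z'\le Tz$.

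Conversely, let $F$ attain $z'$ in (3.1). Along $C_y$, the map $F$ changes value fewer than $\ell$ times, so it is constant on at least $T-\ell$ of the blocks. Assign to $y$ the value of $F$ on a cheapest such block. This defines an order-preserving map on $Y$. Since all costs are nonnegative, we get $(T-\ell)z\le z'$. As $\ell z<T$, it follows that $z-1<z'/T\le z$, and hence $z=\lceil z'/T\rceil$. □

THEOREM 3. *Let $V$ be a fixed finite partial order and $c$ a fixed integer penalty matrix. The monotone approximation problem is solvable in polynomial time if $(V,c)$ is balanced, and it is NP-hard otherwise.*

*Proof.* Constant assignments satisfy all order constraints. In any language consisting of the order constraint and finite unary functions, every variable therefore takes every value in some solution of finite cost. For such languages, the restriction of the variables in (F1) is vacuous.

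Suppose first that $(V,c)$ is balanced. By (2.1), problem (3.1) is an instance of the language consisting of the order constraint and the functions $\varphi_{\mu(x,\cdot)}$, $x\in X$. The distribution in (7.1) is a cyclic fractional polymorphism of arity 2 of this language. By (F1), the optimum is the value of a linear program of polynomial size.

To find an optimal solution, note that identifying two variables produces another instance of the same language. As long as more than $|\mathcal L|$ variables remain, two of them agree in an optimal solution. Hence some pair can be identified without changing the optimum, and we find such a pair by trying all pairs. When at most $|\mathcal L|$ variables remain, we enumerate their values.

For the other direction, apply (F3) to $\Gamma_c$. If its first alternative holds, then monotone approximation is NP-hard by Lemma 6. It remains to show that the second alternative implies that $(V,c)$ is balanced.

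Let $K\subseteq\mathcal L$ be as in (F3). By (F1), the basic linear relaxation is exact for the restriction of $\Gamma_c$ to $K$. By (F2), there is a random commutative, order-preserving map $g':K\times K\to K$ that satisfies (7.1) for all $A,B\in K$ and $\mu\in R$.

Now take any nonnegative integers $w_{\rho,A}$, for $\rho\in R$ and $A\in\mathcal L$. Form the instance with variable set $\mathcal L$, an order constraint for each pair $A\le B$, and $w_{\rho,A}$ copies of $\varphi_\rho$ on the variable $A$. The identity map is a feasible solution. By the choice of $K$, there is an order-preserving map $\theta:\mathcal L\to K$ with

$$\sum_{\rho,A}w_{\rho,A}\big(\varphi_\rho(\theta(A))-\varphi_\rho(A)\big)\le0.$$

Since the weights were arbitrary, the minimax theorem gives a random order-preserving map $\theta:\mathcal L\to K$ such that $\mathbb E\,\varphi_\rho(\theta(A))\le\varphi_\rho(A)$ for all $\rho$ and $A$.

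Choose $\theta$ and $g'$ independently, and put $g(A,B)=g'(\theta(A),\theta(B))$. This map is commutative and order-preserving, and for $\rho\in R$,

$$\mathbb E\,\varphi_\rho(g(A,B))\le\tfrac12\,\mathbb E\big(\varphi_\rho(\theta(A))+\varphi_\rho(\theta(B))\big)\le\tfrac12\big(\varphi_\rho(A)+\varphi_\rho(B)\big).$$

By Lemma 5, the pair $(V,c)$ is balanced. □

The linear program in Theorem 3 may have size exponential in $m$. That theorem therefore does not subsume Theorem 1, in which $V$ is part of the input.
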